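\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\ep}{\varepsilon}
\newcommand{\be}{\bar\varepsilon}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{Normalising factors of Riemannian Gaussian distributions: an approximation whose relative error vanishes uniformly in the dispersion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fitting a Riemannian Gaussian distribution to $N\times N$ covariance matrices requires its normalising factor, as a function of the dispersion $\sigma$. For real and quaternion matrices, no product formula for this factor is known. Said, Heuveline and Mostajeran proposed a trilogarithm approximation, which describes its logarithm up to $o(N^2)$ when $N\sigma^2$ is held fixed. The present paper gives an explicit approximation of the normalising factor itself, with relative error $O(\log^2 N/N)$, simultaneously for all $\sigma>0$. A single formula thus covers the double-scaling regime, the regime of fixed $\sigma$, and every regime in between. The proof rests on an exact reduction to a determinant built from continuous $q$-Hermite polynomials, and on a strong Szeg\H{o} theorem for this determinant which is uniform in $q$. As a consequence, the approximation reproduces the maximum-likelihood estimate of $\sigma$ with relative error $O(\log N/N^{3/2})$, whatever the data.
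\end{abstract}

\section{Introduction}
The purpose of the present paper is to determine the normalising factors of high-dimensional Riemannian Gaussian distributions up to a factor $1+o(1)$, without assuming any relation between dimension and dispersion.

These distributions serve as elementary models for populations of real, complex or quaternion covariance matrices~\cite{Sa16,Sa17}, three cases which are labelled by $\beta=1,2,4$. Their normalising factors $z_\beta(\sigma)$ are partition functions of log-normal matrix ensembles~\cite{SHM,Ti20}. For $\beta=2$ there is a product formula (see~\cite{Fo22}). For $\beta=1,4$ the known exact expressions are Pfaffians, whose size grows with the dimension $N$~\cite{Ti20}.

Said, Heuveline and Mostajeran~\cite[Proposition 2]{SHM} therefore proposed to replace $N^{-2}\log z_\beta(\sigma)$ by its limit as $N\to\infty$ with $t=N\sigma^2$ fixed (see also~\cite{HSM}). They argued informally that the error is of order $N^{-2}$, and used the approximation for $\sigma$ as large as $10$. Said~\cite{Sa25} has since extended the limit to other symmetric spaces, again at leading order and for fixed $t$.

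Finer results are available in particular regimes. For fixed $t$, the general theory of Borot, Guionnet and Kozlowski~\cite{BG,BGK15} provides expansions to all orders in $1/N$, with recursively defined coefficients and no uniformity as $t\to\infty$. The same authors~\cite{BGK16} treat a related $\sinh$ interaction, on scales which correspond to $t=N^\alpha$ with $\alpha<1/6$. For fixed $\sigma$, where $t$ is of order $N$, one can appeal to Szeg\H{o}-type theorems~\cite{Jo,BE}, but these are not uniform as $\sigma\to0$. Earlier, Forrester~\cite{Fo89} studied $z_1$ as the survival probability of vicious walkers, and derived asymptotic formulae for it by assuming the existence of a thermodynamic limit.

In a statistical problem $\sigma$ is unknown, so the regime cannot be chosen in advance. The contribution of this paper is an explicit function $\tilde z_\beta$ such that, for $\beta=1,4$ and every $N\geq1$,
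\[
\sup_{\sigma>0}\,\bigl|\log z_\beta(\sigma)-\log\tilde z_\beta(\sigma)\bigr|\leq C\,\frac{\log^2(N+1)}{N}.
\]
On the scale $N^{-2}\log z_\beta$ used in~\cite{SHM}, this is an error of order $\log^2N/N^3$. For a fixed value of $t$ the expansions of~\cite{BG,BGK15} go further. What is new here is one explicit formula whose error tends to zero over the whole range of $\sigma$.

Several known ideas enter the proof. The passage from a Toeplitz Pfaffian to a determinant of half the size goes back to Gordon~\cite{Go} (see also~\cite{St}). Toeplitz$\,\pm\,$Hankel determinants with theta-function symbols are known to be exactly solvable~\cite{GT}. The use of functions of a Jacobi matrix to study such determinants follows Breuer and Duits~\cite{BD}. Determinants with slowly varying symbols were studied by Kac, Murdock and Szeg\H{o}, by Mejlbo and Schmidt, and by Ehrhardt and Shao (see the survey~\cite{BAM}). In the present problem, the slow variable is unbounded and the symbol develops a corner, so the required estimates are proved directly.

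Section~\ref{sec:back} fixes notation. Section~\ref{sec:main} states the main results, and Section~\ref{sec:learn} applies them to maximum-likelihood estimation. All proofs are in Appendix~\ref{app}.

\section{Notation and background}\label{sec:back}
Let $\mathcal P^\beta_N$ be the cone of $N\times N$ positive-definite matrices with real, complex or quaternion entries. Its dimension is $\dim^\beta_N=N+\beta N(N-1)/2$, and its affine-invariant distance is given by $d^2(X,Y)=\mathrm{tr}\log^2(X^{-1/2}YX^{-1/2})$. The Riemannian Gaussian distribution $P(\bar Y,\sigma)$ has density proportional to $\exp[-d^2(Y,\bar Y)/2\sigma^2]$ with respect to Riemannian volume. Up to a constant independent of $\sigma$ and $\bar Y$, its normalising factor is~\cite{Sa16,Sa17,SHM}
\begin{equation}\label{eq:z}
z_\beta(\sigma)=\frac1{N!}\int_{\mathbb R^N}\prod_{i<j}\Bigl|2\sinh\frac{r_i-r_j}2\Bigr|^\beta\prod_i e^{-r_i^2/2\sigma^2}\,dr_i .
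\end{equation}
With the factor $2$ included in front of $\sinh$, the formula for the complex case reads
\begin{equation}\label{eq:z2}
z_2(\sigma)=(2\pi\sigma^2)^{N/2}\,e^{\sigma^2N(N^2-1)/6}\prod_{k=1}^{N-1}(1-e^{-k\sigma^2})^{N-k}.
\end{equation}
This needs no approximation, so from now on $\beta=1$ or $4$. The two cases are treated together, by means of the following parameters, where $q=e^{-\ep}$ and $d\in\mathbb Z$.
\[
\begin{array}{c|c|c|c|c}
 & \ep & M & a_d & \text{sign }\pm\\ \hline
\beta=1 & \sigma^2/2 & N & \mathrm{erf}(d\sigma/2) & -\\
\beta=4 & \sigma^2 & 2N+1 & d\,q^{(d^2-1)/2} & +
\end{array}
\]
The analogue of the right-hand side of (\ref{eq:z2}) will be the elementary product
\begin{equation}\label{eq:Pi}
\Pi_\beta(\sigma)=(2\pi\sigma^2)^{N/2}\,e^{\beta^2\sigma^2N(N^2-1)/24}\prod_{k=1}^{M-2}(1-q^k)^{\lfloor (M-k)/2\rfloor}.
\end{equation}

For $|\theta|\leq\pi$, put $x=2\sin(\theta/2)$, $y=x^2/4$, and
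\[
T(\theta)=\sum_{k\geq0}q^{k(k+1)/2}\cos\bigl((k+\tfrac12)\theta\bigr)=\cos(\theta/2)\prod_{n\geq1}(1-q^n)\,|1+q^ne^{\ii\theta}|^2 ,
\]
where the second equality is Jacobi's triple product. Then $\mu(dx)=\pi^{-1}T(\theta)\,dx$ is a probability measure on $[-2,2]$. Its orthonormal polynomials $h_m$ are the normalised continuous $q$-Hermite polynomials~\cite[Section 14.26]{KLS}, which satisfy
\begin{equation}\label{eq:rec}
x\,h_m=\sqrt{1-q^{m+1}}\,h_{m+1}+\sqrt{1-q^m}\,h_{m-1}.
\end{equation}
Finally, define a function $Q$ of $y\in[0,1]$, by continuity at the endpoints, as follows:
\begin{equation}\label{eq:Q}
Q(y)=\frac{\sum_{k\geq0}(a_{k+1}-a_k)\cos((k+\frac12)\theta)}{T(\theta)}\quad(\beta=1),\qquad
Q(y)=\frac{\sum_{d\geq1}a_d\sin(d\theta)}{x\,T(\theta)}\quad(\beta=4).
\end{equation}
This function depends on $\sigma$, but not on $N$.

\section{Main results}\label{sec:main}
The first result is an exact identity, which isolates the part of $z_\beta$ that is not an elementary product. Let $I_M$ be the set of non-negative integers among $M-2,M-4,\ldots$, so that $|I_M|=\lfloor M/2\rfloor$.

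\begin{prop}\label{prop:exact}
The function $Q$ is positive and analytic on $[0,1]$. For all $N\geq1$ and $\sigma>0$,
\begin{equation}\label{eq:exact}
z_\beta(\sigma)=\Pi_\beta(\sigma)\,\det\Bigl[\int h_i\,h_j\,Q\,d\mu\Bigr]_{i,j\in I_M}.
\end{equation}
\end{prop}

The approximation of this determinant has two parts. The first is built from the Fourier coefficients $\ell_k=\ell_k(\sigma)$, given by $\log Q(\cos^2(\psi/2))=\sum_{k\in\mathbb Z}\ell_ke^{\ii k\psi}$. Put
\begin{equation}\label{eq:B}
B_M=\frac12\sum_{k\geq1}k\,\ell_k^2-\sum_{k\geq1}\frac{\ell_k}{e^{k\ep}-1}-\sum_{k\geq1,\ k+M\text{ odd}}\ell_k .
\end{equation}
This depends on $M$ only through its parity.

The second part consists of two fixed functions, which depend on none of $N$, $\sigma$, $\beta$. For $0\leq\tau\leq\infty$, let $p(\tau)=1-e^{-\tau}$, and define $L_k(\tau)$ by
\[
\log\frac{\arcsin\sqrt y}{\sqrt y}\,\bigg|_{y=p(\tau)\cos^2(\psi/2)}=\sum_{k\in\mathbb Z}L_k(\tau)e^{\ii k\psi}.
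\]
The two functions are
\begin{equation}\label{eq:Psi}
\Psi_0(\tau)=\frac12\int_\tau^\infty\bigl(L_0(\infty)-L_0(s)\bigr)ds,\qquad
\Psi_1(\tau)=\frac12\sum_{k\geq1}k\bigl(L_k(\tau)^2-L_k(\infty)^2\bigr).
\end{equation}
The main result of the paper can now be stated.

\begin{prop}\label{prop:main}
Let $\beta=1$ or $4$. With $\tau=\ep(M-\frac12)$, define
\begin{equation}\label{eq:approx}
\log\tilde z_\beta(\sigma)=\log\Pi_\beta(\sigma)+\lfloor M/2\rfloor\,\ell_0+B_M\pm\frac{\Psi_0(\tau)}{\ep}+\Psi_1(\tau).
\end{equation}
There are absolute constants $C,c>0$ such that, for all $N\geq1$ and all $\sigma>0$,
\begin{equation}\label{eq:main}
\bigl|\log z_\beta(\sigma)-\log\tilde z_\beta(\sigma)\bigr|\leq C\,\frac{\log^2(N+1)}N .
\end{equation}
The left-hand side is also at most $C\sigma^2\log(2/\sigma)$ when $\sigma\leq1$, and at most $Ce^{-cN}$ when $\sigma\geq1$.
\end{prop}

Apart from the product (\ref{eq:Pi}), formula (\ref{eq:approx}) only involves functions of one variable, which can be tabulated once for all dimensions. The last two terms decay exponentially in $\tau$, and account for the transition from the double-scaling regime to that of fixed $\sigma$. The constants $C,c$ have not been evaluated, and it is not claimed that the logarithms in (\ref{eq:main}) are necessary.

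For $\beta=1$, the ratio of $z_1(\sigma)$ to the first two factors in (\ref{eq:Pi}) is the probability that $N$ independent standard Brownian motions, started at equal spacing $\sigma$, do not meet before time $1$. Proposition~\ref{prop:main} thus also gives the asymptotics of the survival probability studied in~\cite{Fo89}, uniformly in the spacing.

For comparison, the next proposition shows how much is lost by keeping only the trilogarithm term.

\begin{prop}\label{prop:trilog}
If $N\to\infty$ with $t=N\sigma^2$ fixed, then
\[
\log z_\beta(\sigma)=N^2\,\frac\beta2\,\Phi\Bigl(\frac{\beta t}2\Bigr)+\Bigl(\frac\beta2-1\Bigr)N\log N+O(N),\qquad
\Phi(\xi)=\frac\xi6-\frac{\pi^2}{6\xi}+\frac{\mathrm{Li}_3(1)-\mathrm{Li}_3(e^{-\xi})}{\xi^2}.
\]
\end{prop}

The leading term is that of~\cite[Proposition 2]{SHM}, except that $-\pi^2/6\xi$ is missing from the formula printed there (compare~\cite[Eqs.~(20)--(21)]{Sa25}). The second term, whose form is familiar from~\cite{BG}, shows that for $\beta=1,4$ the trilogarithm approximates $N^{-2}\log z_\beta$ with an error of order $\log N/N$, rather than $N^{-2}$.

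\section{Consequences for learning}\label{sec:learn}
Consider data $Y_1,\ldots,Y_n\in\mathcal P^\beta_N$, not all equal. The maximum-likelihood estimate of $\bar Y$ is their Fr\'echet mean $\hat Y$. The maximum-likelihood estimate $\hat\sigma$ minimises~\cite{Sa16,Sa17}
\begin{equation}\label{eq:lik}
\mathcal L(\sigma)=\frac1{2n\sigma^2}\sum_{m=1}^n d^2(Y_m,\hat Y)+\log z_\beta(\sigma).
\end{equation}
Since (\ref{eq:main}) is uniform, $\tilde z_\beta$ can be substituted for $z_\beta$ without any prior information on $\hat\sigma$.

\begin{prop}\label{prop:mle}
Let $\tilde\sigma$ be any minimiser of (\ref{eq:lik}) with $\tilde z_\beta$ in place of $z_\beta$. Then, for an absolute constant $C$,
\[
\mathrm{KL}\bigl(P(\hat Y,\hat\sigma)\,\big\|\,P(\hat Y,\tilde\sigma)\bigr)\leq C\,\frac{\log^2(N+1)}N,\qquad
\Bigl|\frac{\tilde\sigma}{\hat\sigma}-1\Bigr|\leq C\,\frac{\log(N+1)}{N^{3/2}},
\]
where $\mathrm{KL}$ is the Kullback--Leibler divergence.
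\end{prop}

By Pinsker's inequality, the total variation distance between the exact and approximate fitted distributions tends to zero as $N$ increases, uniformly over all datasets.

\appendices
\section{Proofs of Propositions \ref{prop:exact} to \ref{prop:mle}}\label{app}
Throughout, $C$ and $c$ are positive absolute constants which may change from line to line, and $\ep_0\leq1/20$ is a sufficiently small absolute constant. Constants implied by $O(\cdot)$ are absolute unless stated otherwise. Put $\be=\min(\ep,1)$. It is clear from (\ref{eq:Q}) that $Q(0)>0$, so one may define
\[
R(y)=\frac{Q(y)}{Q(0)},\qquad R^0(y)=\Bigl(\frac{\arcsin\sqrt y}{\sqrt y}\Bigr)^{\pm1}.
\]

\subsection{Proof of Proposition \ref{prop:exact}}
The Vandermonde identity gives $\prod_{i<j}2\sinh\frac{r_j-r_i}2=\det[e^{\lambda_kr_j}]$, with $\lambda_k=k-\frac{N+1}2$. Its confluent form expresses the fourth power of this product as the $2N\times2N$ determinant $\det[e^{\lambda_kr_j},\lambda_ke^{\lambda_kr_j}]$, now with $\lambda_k=k-N-\frac12$. Apply de Bruijn's identities~\cite{dB}, as in~\cite{Ti20}. The entries of the resulting Pfaffians are Gaussian integrals, equal respectively to
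\[
2\pi\sigma^2e^{\sigma^2(\lambda_k^2+\lambda_l^2)/2}\,a_{l-k}\qquad\text{and}\qquad
\sqrt{2\pi\sigma^2}\,(l-k)\,e^{\sigma^2(\lambda_k+\lambda_l)^2/2}=\sqrt{2\pi\sigma^2}\,e^{\sigma^2(\lambda_k^2+\lambda_l^2-1/2)}\,a_{l-k}.
\]
Taking out the factors of rows and columns,
\begin{equation}\label{eq:pf}
z_\beta(\sigma)=(2\pi\sigma^2)^{N/2}e^{\beta^2\sigma^2N(N^2-1)/24}\,\bigl|\mathrm{Pf}[a_{l-k}]\bigr| .
\end{equation}
The matrix has size $N$ if $\beta=1$, and $2N$ if $\beta=4$. If $\beta=1$ and $N$ is odd, it is bordered by a column of $1$'s and a row of $-1$'s. In that case, taking differences of consecutive rows and columns removes the border, and leaves a Pfaffian of size $N-1$ with $2a_d-a_{d+1}-a_{d-1}$ in place of $a_d$.

Up to a positive factor independent of $d$, one has $a_d\propto\int_{\mathbb R}\theta^{\pm1}\sin(d\theta)e^{-\theta^2/2\ep}d\theta$. Put
\[
\theta_m=\theta+2\pi m,\qquad\gamma_m=e^{-\theta_m^2/2\ep},\qquad U(\theta)=\sum_{m\in\mathbb Z}\theta_m^{\pm1}\gamma_m,\qquad\Theta(\theta)=\sum_{m\in\mathbb Z}(-1)^m\gamma_m .
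\]
Then $a_d=\int_{-\pi}^\pi\sin(d\theta)A(\theta)d\theta$, where $A$ is a positive multiple of $U$. Expanding $xA$ in the functions $\cos((k+\frac12)\theta)$ if $\beta=1$, and $A$ in the functions $\sin(d\theta)$ if $\beta=4$, shows that
\begin{equation}\label{eq:A}
\pi A=x^{\pm1}\,Q\,T .
\end{equation}
Taking the above second difference multiplies $A$ by $x^2$. In all cases, therefore, the Pfaffian has size $2n$ with $n=\lfloor M/2\rfloor$, and has entries $a'_d=\int_{-\pi}^\pi\sin(d\theta)A'(\theta)d\theta$, where $xA'\,dx=x^{2e}Q\,d\mu$ and $e\in\{0,1\}$ is the parity of $M$.

Label the standard basis $\mathbf e_k$ by $k=\pm\frac12,\ldots,\pm(n-\frac12)$, and pass to the orthonormal basis formed by $(\mathbf e_k+\mathbf e_{-k})/\sqrt2$ and $(\mathbf e_k-\mathbf e_{-k})/\sqrt2$, for $k>0$. As $a'_d$ is odd in $d$, both diagonal blocks vanish. Up to sign, the Pfaffian is thus the determinant of the matrix with entries
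\[
a'_{l-k}+a'_{l+k}=\int_{-\pi}^\pi2\cos(k\theta)\sin(l\theta)A'\,d\theta=\int\frac{\cos(k\theta)}{\cos(\theta/2)}\,\frac{\sin(l\theta)}{\sin(\theta/2)}\,x^{2e}Q\,d\mu .
\]
The two quotients are polynomials in $x^2$, of degrees $k-\frac12$ and $l-\frac12$, whose leading coefficients have modulus $1$. Hence $|\mathrm{Pf}|=\det[\int x^ix^jQ\,d\mu]_{i,j\in I_M}$. By (\ref{eq:rec}), the leading coefficient of $h_m$ is $\prod_{k=1}^m(1-q^k)^{-1/2}$. Since $\lfloor(M-k)/2\rfloor$ elements of $I_M$ are at least $k$, (\ref{eq:exact}) follows. The assertions about $Q$ are contained in the following lemma.

\begin{lem}\label{lem:R}
Let $v$ range over $\{\ep,2\ep,\ldots\}$, and put $u=\cosh^2(v/2)$. There exist $\omega(v)\geq0$ such that
\begin{equation}\label{eq:frac}
R(y)=1\pm\ep\sum_v\omega(v)\,\frac{y}{u-y}.
\end{equation}
For all $\ep>0$, one has $c\leq R\leq C$ on $[0,1]$. In particular,
\begin{equation}\label{eq:mass}
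\ep\sum_v\frac{\omega(v)}{u-1}=|R(1)-1|\leq C .
\end{equation}
For $\ep\leq\ep_0$, one has $\omega(v)\leq Cv\sinh(v/2)$, and for all $p\in[0,1]$,
\begin{equation}\label{eq:L1}
\int_{-\pi}^\pi\bigl|(R-R^0)(p\cos^2(\psi/2))\bigr|\,d\psi\leq C\ep^2 .
\end{equation}
\end{lem}

\begin{proof}
By Poisson summation, $T$ is a positive multiple of $\Theta$. By (\ref{eq:A}), $R=\hat R/\hat R(0)$, where $\hat R=x^{\mp1}U/\Theta$ and $\hat R(0)>0$. The triple product gives
\begin{equation}\label{eq:triple}
\Theta/\gamma_0=\prod_{n\geq1}\bigl(1-e^{-4\pi^2n/\ep}\bigr)\bigl(1-e^{-2\pi((2n-1)\pi-\theta)/\ep}\bigr)\bigl(1-e^{-2\pi((2n-1)\pi+\theta)/\ep}\bigr).
\end{equation}

\noindent\textbf{Partial fractions:} $\hat R$ is even, $2\pi$-periodic and meromorphic in $\theta$, so it is meromorphic in $y=\sin^2(\theta/2)$. Its numerator $x^{\mp1}U$ is entire and vanishes at $\pi$. The zeros of $\Theta$ are simple, and lie at $\pi+2\pi\mathbb Z+\ii\ep\mathbb Z$. Thus the only poles are simple ones at $y=u$, corresponding to $\theta=\pi+\ii v$.

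Shifting $\theta$ by $\ii j\ep$, with $j$ an integer, multiplies all the $\gamma_m$ by the same factor. For fixed $\ep$, it follows that $U/\Theta=O(j)$ on the lines $\mathrm{Im}\,\theta=(j+\frac12)\ep$, $j\geq1$. These lines map to expanding ellipses in the $y$-plane, on which $\hat R=o(|y|)$. The residue theorem for $\hat R(y')/(y'(y'-y))$ now gives (\ref{eq:frac}), where $\mp\ep u\,\omega(v)$ is the residue of $R$ at $u$.

Put $P_m=e^{-(2m+1)^2\pi^2/2\ep}$. By Jacobi's identity,
\[
S:=\sum_{m\geq0}(-1)^m(2m+1)P_m=P_0\prod_{n\geq1}(1-e^{-4\pi^2n/\ep})^3>0 .
\]
At $\theta=\pi+\ii v$ with $v=j\ep$, one has $\gamma_m=(-1)^je^{v^2/2\ep}P_m$, so that $\Theta'=-(2\pi/\ep)(-1)^je^{v^2/2\ep}S$. Also, $dy/d\theta=-\frac\ii2\sinh v$. Pairing $m$ with $-1-m$ in $U$ yields
\[
\hat R(0)\,\omega(v)=\frac{2v\sinh(v/2)}{\pi S}\sum_{m\geq0}\frac{P_m}{(2m+1)^2\pi^2+v^2}\quad(\beta=1),\qquad
\hat R(0)\,\omega(v)=\frac{v\sinh(v/2)}{2\pi uS}\sum_{m\geq0}P_m\quad(\beta=4).
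\]
In particular, $\omega\geq0$.

\noindent\textbf{Small $\ep$:} let $\ep\leq\ep_0$, $\theta\in[0,\pi]$ and $\eta=\pi-\theta$. Then
\[
\frac{\hat R}{R^0}-1=\frac{H}{\Theta/\gamma_0},\qquad H=\sum_{m\neq0}\bigl[(\theta_m/\theta)^{\pm1}-(-1)^m\bigr]e^{-2\pi m(\theta+\pi m)/\ep},
\]
and (\ref{eq:triple}) gives $\Theta/\gamma_0\geq c\min(1,\eta/\ep)$. If $\theta\leq\pi/2$, pairing $m$ with $-m$ shows that $H=O(\ep^{-1}e^{-\pi^2/\ep})$. If $\theta\geq\pi/2$, the term $m=-1$ is $O(\eta e^{-2\pi\eta/\ep})$. The sum of the other terms vanishes at $\eta=0$, because $U(\pi)=\Theta(\pi)=0$, and has derivative $O(\ep^{-1}e^{-3\pi^2/\ep})$. Thus $H=O(\eta e^{-2\pi\eta/\ep})$ in this range. In both ranges, $|\hat R-R^0|\leq C\ep e^{-\eta/\ep}$.

In particular, $\hat R(0)=1+O(\ep e^{-\pi/\ep})$. This gives $|R-R^0|\leq C\ep e^{-\eta/\ep}$, and also the bound on $\omega$, since $\sum_{m\geq0}P_m\leq CS$. If $\sin^2(\theta/2)=p\cos^2(\psi/2)$ with $|\psi|\leq\pi$, then $\eta\geq|\psi|$. This proves (\ref{eq:L1}).

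\noindent\textbf{Uniform bounds:} by (\ref{eq:frac}), $R$ is monotone on $[0,1]$, so it is enough to bound $R(1)$, which is continuous in $\ep$. If $\beta=4$, then $R(1)\geq1$. If $\beta=1$, then $\hat R(1)=2U'(\pi)/\Theta'(\pi)>0$, since $U'=-\sum_m(\theta_m^{-2}+\ep^{-1})\gamma_m$ and $\Theta'(\pi)=-2\pi S/\ep$. As $\ep\to0$, $R(1)\to(\pi/2)^{\pm1}$ by the previous step. As $\ep\to\infty$, the first terms dominate all the series in (\ref{eq:Q}), so $Q\to1$ uniformly and $R(1)\to1$. Hence $c\leq R(1)\leq C$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:main}}
Fix a parity, and let the indices $i,j,m,M$ be non-negative integers of this parity. Put
\[
G_{ij}=\int h_ih_jR\,d\mu,\qquad D_M=\det[G_{ij}]_{i,j\in I_M},\qquad\kappa_m=\frac{D_{m+2}}{D_m},\qquad\ell_*=\ell_0-\log Q(0).
\]
For any integer $k$, put $\tau_k=\ep(k+\frac12)$, and for $k\geq0$ put $\delta_k=\ep^2+\ep/(k+1)$. By Proposition~\ref{prop:exact}, the quantity to be bounded is
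\begin{equation}\label{eq:E}
E_M=\log D_M-\lfloor M/2\rfloor\ell_*-B_M\mp\ep^{-1}\Psi_0(\tau_{M-1})-\Psi_1(\tau_{M-1}).
\end{equation}
The plan is to show that $E_M\to0$ for fixed $\ep$, and then to come back from $M=\infty$ by means of uniform estimates on the ratios $\kappa_m$.

\begin{lem}\label{lem:szego}
For fixed $\ep$, $\ \log D_M-\lfloor M/2\rfloor\ell_*-B_M\to0$ as $M\to\infty$.
\end{lem}

\begin{proof}
The Szeg\H{o}--Johansson theorem~\cite{Jo,BE} states the following. Let $F=\sum F_ke^{\ii k\theta}$ be real, even and analytic, and let $\phi_k$ be the Fourier coefficients of $e^F$. Then, as $n\to\infty$, with all sums over $k\geq1$,
\begin{align*}
\log\det[\phi_{r-s}+\phi_{r+s+1}]_{r,s=0}^{n-1}&=nF_0+\tfrac12\textstyle\sum kF_k^2+\sum_{k\text{ odd}}F_k+o(1),\\
\log\det[\phi_{r-s}-\phi_{r+s+2}]_{r,s=0}^{n-1}&=nF_0+\tfrac12\textstyle\sum kF_k^2-\sum_{k\text{ even}}F_k+o(1).
\end{align*}
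These are the Gram determinants of the functions $\cos((r+\frac12)\theta)$, respectively $\sin((r+1)\theta)$, for the measure $e^Fd\theta/\pi$ on $[-\pi,\pi]$.

Let $W=T/\cos(\theta/2)$. Then $d\mu\propto W\cos^2(\theta/2)\,d\theta$ and $x^2d\mu\propto W\sin^2\theta\,d\theta$. So $D_M$ is the ratio of the determinants for $e^F=RW$ and $e^F=W$, with $n=\lfloor M/2\rfloor$. The first kind occurs for even $M$, and the second for odd $M$. In the variable $\theta$, the Fourier coefficients of order $k\geq1$ of $\log R$ and $\log W$ are $(-1)^k\ell_k$ and $(-1)^{k-1}/(k(e^{k\ep}-1))$. Substitution gives (\ref{eq:B}).
\end{proof}

For small $\ep$, the matrix $G$ will be compared to a Toeplitz matrix with slowly varying symbol. Define
\[
g(\tau,\psi)=R^0(p(\tau)\cos^2(\psi/2))=\sum_kg_k(\tau)e^{\ii k\psi}.
\]
The Fourier coefficients of $\Lambda=\log g$ are $\Lambda_k=\pm L_k$. Although $g(\infty,\cdot)$ has a corner at $\psi=0$, the following bounds are uniform in $\tau$.

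\begin{lem}\label{lem:reg}
For $\tau\geq0$ and $r=0,1,2$, $\ |\partial_\tau^r\Lambda_k|+|\partial_\tau^rg_k|\leq C/(1+k^2)$. Moreover, $|\Lambda_k(\tau)|\leq C\tau/(1+k^2)$ and $|\Psi_0(\tau)|+|\Psi_1(\tau)|\leq Ce^{-\tau/4}$.
\end{lem}

\begin{proof}
Put $V=e^{-\tau}$ and $w=\sqrt{1-y}=(\sin^2(\psi/2)+V\cos^2(\psi/2))^{1/2}$, so $V\leq w^2\leq1$. Since $\arcsin\sqrt y/\sqrt y=\arccos w/\sqrt{1-w^2}$, both $g$ and $\Lambda$ are smooth functions of $w\in[0,1]$.

Direct calculation gives $|\partial_\psi w|\leq\frac12$ and $4\partial_\psi^2w=Vw^{-3}-w$. Integrating over a period, $\int Vw^{-3}d\psi=\int w\,d\psi\leq2\pi$. For $r=1,2$, $\partial_\tau^rw$ is a linear combination of $(V\cos^2(\psi/2))^bw^{1-2b}$, $b=1,2$. Hence $|\partial_\psi^s\partial_\tau^rw|\leq CVw^{-1-s}$ for $s\leq2$.

It follows that $w,\partial_\tau w,\partial_\tau^2w$ are uniformly bounded in the norm $\|f\|_\infty+\|\partial_\psi f\|_\infty+\|\partial_\psi^2f\|_{L^1}$. By the chain and product rules, so are $\partial_\tau^r\Lambda$ and $\partial_\tau^rg$. Two integrations by parts give the first claim, and the second follows since $\Lambda(0,\cdot)=0$. Finally, $|w-|\sin(\psi/2)||\leq e^{-\tau/2}$, so that
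\[
|L_k(\tau)-L_k(\infty)|\leq C\min\bigl(e^{-\tau/2},(1+k^2)^{-1}\bigr)\leq Ce^{-\tau/4}/(1+|k|).
\]
Inserting this in (\ref{eq:Psi}) gives the last claim.
\end{proof}

The next lemma is the central estimate. Its second part has no error of order $\ep$ away from the first rows, because the symbol is evaluated at the midpoint of $i$ and $j$.

\begin{lem}\label{lem:G}
Write $d=(i-j)/2$, and let $R_d$ be the Fourier coefficients of $R(\cos^2(\psi/2))$.
\begin{itemize}
\item[(a)] For all $\ep>0$, $\ |G_{ij}-R_d|\leq C\be^{-1}e^{-\be j/2}$.
\item[(b)] For $\ep\leq\ep_0$, $\ |G_{ij}-g_d(\tau_{(i+j)/2})|\leq C\delta_j$.
\end{itemize}
\end{lem}

\begin{proof}
Let $J$ be the matrix of multiplication by $y$ in the basis $(h_i)$. By (\ref{eq:rec}), with $b_i=1-q^i$, its non-zero entries are
\[
J_{ii}=\tfrac14(b_i+b_{i+1}),\qquad J_{i,i+2}=J_{i+2,i}=\tfrac14\sqrt{b_{i+1}b_{i+2}} .
\]
Set $J_{i,i-2}=0$ for $i\leq1$. With $\Gamma=u(u-J)^{-1}=\sum_{n\geq0}(J/u)^n$, formula (\ref{eq:frac}) reads
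\begin{equation}\label{eq:GG}
G=1\pm\ep\sum_v\omega(v)(\Gamma-1).
\end{equation}
Row $i$ of $J$ has sum at most $1-q^{i+2}$, and $(u-J)^{-1}$ preserves positivity on $\ell^\infty$. Comparison with a constant vector gives, for each bounded vector $\xi$,
\begin{equation}\label{eq:max}
\|\xi\|_\infty\leq\sup_i\frac{|((u-J)\xi)_i|}{u-1+q^{i+2}} .
\end{equation}
For $0\leq\tau\leq\infty$, the Fourier coefficients of $u/(u-p(\tau)\cos^2(\psi/2))$ are
\[
K_d(\tau)=\frac1\rho\Bigl(\frac{1-\rho}{1+\rho}\Bigr)^{|d|},\qquad\rho=\rho(\tau)=\sqrt{1-p(\tau)/u}\ \geq\ \alpha:=\tanh(v/2).
\]
In particular, $K_d(\infty)=\alpha^{-1}e^{-v|d|}$. They satisfy
\begin{equation}\label{eq:K}
uK_d-\tfrac14p\,(K_{d+1}+2K_d+K_{d-1})=u\,\mathbf 1_{d=0}.
\end{equation}

\noindent\textbf{Part (a):} fix $j$, and put $\xi_i=\Gamma_{ij}-K_d(\infty)$. The three entries in row $i$ of $J$ differ from $\frac14,\frac12,\frac14$ by at most $Ce^{-\be i}$. Since $v\geq\be$, (\ref{eq:K}) gives
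\[
|((u-J)\xi)_i|\leq C\be^{-1}e^{-\be(i+|d|)}\leq C\be^{-1}e^{-\be j/2}.
\]
Now apply (\ref{eq:max}), and sum over $v$ using (\ref{eq:GG}) and (\ref{eq:mass}).

\noindent\textbf{Part (b):} by (\ref{eq:frac}) and (\ref{eq:mass}), $|R(y)-1|\leq Cy$, so $G_{00}=1+O(\ep)$. As $g_0(\tau_0)=1+O(\ep)$, this settles the case $i=j=0$. By symmetry, one may now assume $j\geq1$. Fix $j$, and put
\[
X_i=K_d(\tau),\qquad\text{where }\tau=\tau_{(i+j)/2}=\tau_j+\ep d>\ep .
\]
Write $V_j=e^{-\tau_j}$ and $\rho_j=\rho(\tau_j)$. The claim is that, if $\alpha\geq4\ep$,
\begin{equation}\label{eq:claim}
|\Gamma_{ij}-X_i|\leq\frac{C}{u-1}\bigl(\delta_j+\ep^2V_j\rho_j^{-3}\bigr).
\end{equation}

To prove it, note that $p(\tau_{i+1})^2-b_{i+1}b_{i+2}=q^{i+1}(1-\sqrt q)^2$ and $1/p(s)\leq1+1/s$ for $s>0$. It follows that $4J_{i,i+2}$, $2J_{ii}$, $4J_{i,i-2}$ differ from $p(\tau_i+\ep)$, $p(\tau_i)$, $p(\tau_i-\ep)$ by $O(q^i\delta_i)$. This includes $i\leq1$, where $p(\tau_i-\ep)=O(\ep)$ (the formula for $p$ is also used at $-\ep/2$). Since $\tau_i=\tau+\ep d$,
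\begin{equation}\label{eq:JX}
(JX)_i=\Xi(\ep)+O\bigl(q^i\delta_i\,\alpha^{-1}e^{-2\alpha|d|}\bigr),
\end{equation}
where, for fixed $\tau$ and $d$,
\[
4\,\Xi(s)=p(\tau+s(d+1))K_{d+1}(\tau+s)+2p(\tau+sd)K_d(\tau)+p(\tau+s(d-1))K_{d-1}(\tau-s).
\]
By (\ref{eq:K}), $\Xi(0)=uX_i-u\mathbf 1_{i=j}$. Next,
\[
4\,\Xi'(0)=p'\,\bigl[(d+1)K_{d+1}+2dK_d+(d-1)K_{d-1}\bigr]+p\,\bigl[K'_{d+1}-K'_{d-1}\bigr]=0 .
\]
Indeed, $K=\sum K_dz^d$ is a function of $y=p(\tau)(z+2+z^{-1})/4$, and the last equality is the coefficient of $z^d$ in the identity $\partial_\tau y\cdot z\partial_zK=z\partial_zy\cdot\partial_\tau K$.

To bound $\Xi''$, put $\chi=e^{-\tau}/(u\rho^2)\in[0,1]$. As functions of $\tau$, $\rho'=-\rho\chi/2$ and $\chi'=\chi^2-\chi$. Since $(1-\rho)/(1+\rho)\leq e^{-2\rho}$, differentiation gives, for $r,b\in\{0,1,2\}$,
\[
(1+|d|)^b\,|\partial_\tau^rK_d|\leq C\chi^{\min(r,1)}\rho^{-1-b}e^{-\rho|d|}.
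\]
For $0\leq s\leq\ep$, the arguments of $p$ in $\Xi(s)$ are within $\ep(2|d|+1)$ of $\tau_j$, and those of $K$ are within $\ep(|d|+1)$. At these arguments,
\[
|p'|+|p''|\leq CV_je^{2\ep|d|},\qquad\chi\rho^2\leq CV_je^{2\ep|d|},\qquad\rho^{-3}\leq C\rho_j^{-3}e^{3\ep|d|/2}.
\]
The terms of $\Xi''$ are bounded by multiples of $(1+|d|)^2|p''K|$, $(1+|d|)|p'K'|$ and $|K''|$. As $\rho\geq\alpha\geq4\ep$, each is at most $CV_j\rho_j^{-3}$. Taylor's formula and (\ref{eq:JX}) now yield
\[
\bigl|\bigl((u-J)(X-\Gamma_{\cdot j})\bigr)_i\bigr|\leq C\ep^2V_j\rho_j^{-3}+Cq^i\delta_j\alpha^{-2},
\]
where $\delta_i\leq(1+2|d|)\delta_j$ was used. Since $q^i/(u-1+q^{i+2})\leq C/u$ and $u\alpha^2=u-1$, (\ref{eq:max}) gives (\ref{eq:claim}).

It remains to multiply by $\ep\omega(v)$ and sum over $v$. By (\ref{eq:mass}), the first term in (\ref{eq:claim}) contributes $O(\delta_j)$. For the second, use $\omega(v)/(u-1)\leq Cv/\sinh(v/2)$ and $\rho_j^2\geq c\min(1,v^2+V_j)$. Its contribution is at most
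\[
C\ep^2\Bigl(1+\int_0^\infty\frac{V_j\,dv}{(v^2+V_j)^{3/2}}\Bigr)=2C\ep^2 .
\]
The values of $v$ with $\alpha<4\ep$ satisfy $v\leq9\ep$, so $\ep\omega(v)\leq C\ep^3$. For these, $0\leq X_i\leq\alpha^{-1}\leq C/\ep$. Also, $0\leq\Gamma_{ij}\leq K_d(\infty)\leq C/\ep$, by entrywise comparison of $J$ with the doubly infinite matrix with rows $\frac14,\frac12,\frac14$. These values of $v$ thus contribute $O(\ep^2)$.

By (\ref{eq:GG}) and (\ref{eq:frac}), $G_{ij}$ is therefore within $O(\delta_j)$ of the $d$-th Fourier coefficient of $R(p(\tau)\cos^2(\psi/2))$. By (\ref{eq:L1}), this coefficient is $g_d(\tau)+O(\ep^2)$.
\end{proof}

\begin{lem}\label{lem:kappa}
Let $m\geq1$.
\begin{itemize}
\item[(a)] For all $\ep>0$, $\ |\log\kappa_m-\ell_*|\leq C\be^{-5}e^{-c\be m}$.
\item[(b)] For $\ep\leq\ep_0$ and $m\leq\ep^{-2}$, $\ \log\kappa_m=\Lambda_0(\tau_m)+2\ep\Psi_1'(\tau_m)+O(\delta_m)$.
\end{itemize}
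\end{lem}

\begin{proof}
Let $\xi$ be any vector supported on $I_m\cup\{m\}$ with $\xi_m=1$, and let the residual $\zeta$ be the restriction of $G\xi$ to $I_m$. The ratio $\kappa_m$ is a Schur complement, so $\kappa_m=\langle\xi,G\xi\rangle-\langle\zeta,(G|_{I_m})^{-1}\zeta\rangle$. By Lemma~\ref{lem:R}, $c\leq G\leq C$ as an operator. Hence $c\leq\kappa_m\leq C$, and
\begin{equation}\label{eq:schur}
\kappa_m=\langle\xi,G\xi\rangle+O(\|\zeta\|_2^2).
\end{equation}

The vector $\xi$ is chosen as in Szeg\H{o}'s extremal problem. Let $\phi=e^F$ be $R(\cos^2(\psi/2))$ in part (a), and $g(\tau_m,\psi)$ in part (b). Put
\[
f(z)=\exp\Bigl(-\sum_{k\geq1}F_kz^k\Bigr)=\sum_{k\geq0}f_kz^k .
\]
On the circle $z=e^{\ii\psi}$, one has $\phi f=e^{F_0}/\bar f$. Thus $\sum_k\phi_{l-k}f_k=e^{F_0}\mathbf 1_{l=0}$ for $l\geq0$. Given a cutoff $k_*\leq m/2$, take $\xi_{m-2k}=f_k$ for $0\leq k\leq k_*$, with all other entries zero. Put $\varrho^2=\sum_{k>k_*}f_k^2$. Since $\phi\leq C$,
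\begin{equation}\label{eq:toep}
\sum_{k,l\leq k_*}f_kf_l\,\phi_{l-k}=e^{F_0}+O(\varrho^2),\qquad
\sum_{l\geq1}\Bigl|\sum_{k\leq k_*}\phi_{l-k}f_k\Bigr|^2\leq C\varrho^2 .
\end{equation}

\noindent\textbf{Part (a):} for $d\neq0$, $|R_d|=\ep\sum_v\omega(v)K_d(\infty)$. For $0<\nu\leq\be/2$, (\ref{eq:mass}) then gives
\[
\sum_d|R_d|(e^{\nu|d|}-1)=\ep\sum_v\frac{\omega(v)}{u-1}\,\sinh v\,\Bigl(\frac1{e^{v-\nu}-1}-\frac1{e^v-1}\Bigr)\leq\frac{C\nu}\be .
\]
Take $\nu$ to be a small absolute multiple of $\be$. Then $\phi$, as a function of $z$, is analytic with $|\phi|\geq c$ on $1\leq|z|\leq e^\nu$. By the maximum principle, $|1/f|\leq C$ in the unit disc. The identity $f(z)=e^{F_0}/(\phi(z)f(1/z))$ therefore continues $f$ to $|z|\leq e^\nu$, with $|f|\leq C$. Hence $|f_k|\leq Ce^{-\nu k}$.

Take $k_*=m/4$. Then $\sum|f_k|\leq C/\be$ and $\varrho^2\leq C\be^{-1}e^{-c\be m}$. By Lemma~\ref{lem:G}(a), in the columns which meet the support of $\xi$, the entries of $G$ are within $C\be^{-1}e^{-\be m/4}$ of the Toeplitz entries. So (\ref{eq:schur}) and (\ref{eq:toep}) give
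\[
|\kappa_m-e^{\ell_*}|\leq C\bigl(\varrho^2+\be^{-3}e^{-\be m/4}+m\,\be^{-4}e^{-\be m/2}\bigr)\leq C\be^{-5}e^{-c\be m}.
\]
Both $\kappa_m$ and $e^{\ell_*}$ lie in $[c,C]$, so (a) follows.

\noindent\textbf{Part (b):} the sequences with finite norm $\sup_k(1+k^2)|f_k|$ form a Banach algebra under convolution, after rescaling the norm. By Lemma~\ref{lem:reg}, $|f_k|\leq C\min(1,\tau_m)k^{-2}$ for $k\geq1$. Take $k_*=m/2$. Then
\[
\varrho^2\leq C\tau_m^2m^{-3}\leq C\ep^2,\qquad\sum_{k\leq k_*}|f_k|\,\delta_{m-2k}\leq C\delta_m .
\]
By Lemma~\ref{lem:G}(b), for $0\leq k,l\leq k_*$,
\begin{equation}\label{eq:Gkl}
G_{m-2l,\,m-2k}=g_{l-k}\bigl(\tau_m-\ep(k+l)\bigr)+O(\delta_{m-2k}).
\end{equation}

First consider the residual. By (\ref{eq:Gkl}) and Lemma~\ref{lem:reg},
\[
\Bigl|\zeta_{m-2l}-\sum_{k\leq k_*}\phi_{l-k}f_k\Bigr|\leq C\delta_m+C\ep\sum_{k\geq0}\frac{2k+|l-k|}{(1+k^2)(1+(l-k)^2)} .
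\]
The last sum consists of two convolutions of an $\ell^1$ sequence with an $\ell^2$ sequence, so it is square-summable in $l$. Hence $\|\zeta\|_2^2\leq C(\varrho^2+m\delta_m^2+\ep^2)\leq C\delta_m$, since $m\delta_m\leq2$.

For the quadratic form, expand (\ref{eq:Gkl}) to first order around $\tau_m$. The Taylor remainders contribute at most
\[
C\ep^2\sum_{k,l\geq0}\frac{(k+l)^2}{(1+k^2)(1+l^2)(1+(l-k)^2)}\leq C\ep^2 .
\]
In the first-order term, the cutoff can be removed at a cost $C\ep\sum_{k>k_*}|f_k|\leq C\ep/m$, because $\sum_l|f_l|(k+l)/(1+(l-k)^2)\leq C$ for every $k$. Thus, with all functions evaluated at $\tau_m$,
\[
\langle\xi,G\xi\rangle=e^{\Lambda_0}-\ep\sum_{k,l\geq0}(k+l)f_kf_l\,g'_{l-k}+O(\delta_m).
\]
Since $|f|^2g=e^{\Lambda_0}$ and $zf'/f=-\sum_{k\geq1}k\Lambda_kz^k$, the double sum equals
\[
\frac1{2\pi}\int_{-\pi}^\pi2\,\mathrm{Re}(zf'\bar f)\,\partial_\tau g\,d\psi=\frac{e^{\Lambda_0}}{2\pi}\int_{-\pi}^\pi2\,\mathrm{Re}\Bigl(\frac{zf'}f\Bigr)\partial_\tau\Lambda\,d\psi=-2e^{\Lambda_0}\sum_{k\geq1}k\Lambda_k\Lambda_k'=-2e^{\Lambda_0}\Psi_1' .
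\]
By (\ref{eq:schur}), $\kappa_m=e^{\Lambda_0}(1+2\ep\Psi_1')+O(\delta_m)$. As $\Lambda_0$ and $\Psi_1'$ are bounded, (b) follows.
\end{proof}

\noindent\textbf{Conclusion of the proof:} by Lemma~\ref{lem:szego}, the first three terms in (\ref{eq:E}) add up to $-\sum(\log\kappa_m-\ell_*)$, summed over $m=M,M+2,\ldots$. Lemmas~\ref{lem:kappa}(a) and~\ref{lem:reg} then give an absolute constant $c_1>0$ such that
\begin{equation}\label{eq:far}
|E_M|\leq C\be^{-6}e^{-c_1\be M}\qquad\text{for all }M\geq1,\ \ep>0 .
\end{equation}
Since $N\leq M\leq3N$, this proves all the assertions of the proposition when $\ep>\ep_0$.

Now let $\ep\leq\ep_0$, and put $M_*=14\log(1/\ep)/(c_1\ep)$. For $\ep_0$ small enough, $M_*\leq\ep^{-2}$. If $M\geq M_*$, (\ref{eq:far}) gives
\begin{equation}\label{eq:far2}
|E_M|\leq C\ep\,e^{-c_1\ep M/2}\leq C\min(\ep,1/M).
\end{equation}
By Lemma~\ref{lem:reg}, $L_0''$ and $\Psi_1''$ are bounded, so that
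\begin{align*}
\pm\ep^{-1}\bigl[\Psi_0(\tau_m+\ep)-\Psi_0(\tau_m-\ep)\bigr]&=\Lambda_0(\tau_m)-\Lambda_0(\infty)+O(\ep^2),\\
\Psi_1(\tau_m+\ep)-\Psi_1(\tau_m-\ep)&=2\ep\Psi_1'(\tau_m)+O(\ep^2).
\end{align*}
Moreover, $\ell_*=\Lambda_0(\infty)+O(\ep^2)$, by (\ref{eq:L1}) with $p=1$. Lemma~\ref{lem:kappa}(b) thus shows that $|E_{m+2}-E_m|\leq C\delta_m$ for $1\leq m<M_*$. Summing, and using (\ref{eq:far2}), one finds for $M<M_*$
\[
|E_M|\leq C\ep+C\sum_{m<M_*}\Bigl(\ep^2+\frac\ep{m+1}\Bigr)\leq C\ep\log(1/\ep).
\]
With (\ref{eq:far2}), this proves the bound $C\sigma^2\log(2/\sigma)$.

It remains to deduce (\ref{eq:main}) for $M<M_*$. If $\ep\leq1/(M+2)$, then $\ep\log(1/\ep)\leq\log(M+2)/(M+2)$. Otherwise $\log(1/\ep)\leq\log(M+2)$, and $M<M_*$ implies $\ep\leq C\log(M+2)/M$. In both cases $|E_M|\leq C\log^2(M+2)/M$, which completes the proof.

\subsection{Proof of Proposition \ref{prop:trilog}}
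Here, implied constants may depend on $t$. Since $c\leq R\leq C$, Proposition~\ref{prop:exact} gives
\[
\log z_\beta=\log\Pi_\beta+\lfloor M/2\rfloor\log Q(0)+O(N).
\]
By (\ref{eq:Q}), $Q(0)=1/T(0)\asymp N^{-1/2}$ if $\beta=1$, and $Q(0)=\sum_{d\geq1}d\,a_d/T(0)\asymp N$ if $\beta=4$.

Put $\xi=\ep M=\beta t/2+O(1/N)$, and write $\log(1-e^{-\xi s})$ as $\log s$ plus a smooth function. Stirling's formula and a Riemann sum then yield
\[
\sum_{k=1}^{M-2}\Bigl\lfloor\frac{M-k}2\Bigr\rfloor\log(1-q^k)=\frac{M^2}2\int_0^1(1-s)\log(1-e^{-\xi s})\,ds+\frac M4\log M+O(M).
\]
Expanding the logarithm, the integral equals
\[
-\sum_{k\geq1}\frac1k\Bigl(\frac1{k\xi}-\frac{1-e^{-k\xi}}{k^2\xi^2}\Bigr)=\Phi(\xi)-\frac\xi6 .
\]
Also, $M^2/2=\beta N^2/2+O(N)$, and the first two factors of (\ref{eq:Pi}) contribute $-\frac N2\log N+\beta^2tN^2/24+O(N)$. The terms of order $N^2$ add up to $N^2\frac\beta2\Phi(\beta t/2)$. The coefficient of $N\log N$ is $-\frac12+\frac14-\frac14$ if $\beta=1$, and $-\frac12+\frac12+1$ if $\beta=4$, as required.

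\subsection{Proof of Proposition \ref{prop:mle}}
By (\ref{eq:main}) and the definition of $\tilde\sigma$,
\[
\mathcal L(\tilde\sigma)-\mathcal L(\hat\sigma)\leq2\sup_\sigma|\log z_\beta-\log\tilde z_\beta|\leq C\log^2(N+1)/N .
\]
The equation $\mathcal L'(\hat\sigma)=0$ says that the expectation of $d^2(Y,\hat Y)$ under $P(\hat Y,\hat\sigma)$ equals its empirical mean. Therefore, $\mathcal L(\tilde\sigma)-\mathcal L(\hat\sigma)$ is exactly the divergence in the statement. This gives the first inequality.

For the second, put $\eta=1/(2\sigma^2)$. The function $(\sinh s/s)^\beta$ is a power series in $s^2$ with non-negative coefficients. Termwise integration in (\ref{eq:z}) gives $z_\beta=\eta^{-\dim^\beta_N/2}\sum_{k\geq0}c_k\eta^{-k}$, with $c_k\geq0$. A sum of log-convex functions is log-convex, so $\mathcal L+\frac12\dim^\beta_N\log\eta$ is convex in $\eta$. Comparing it with its tangent at $\eta=1/(2\hat\sigma^2)$,
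\[
\mathcal L(\tilde\sigma)-\mathcal L(\hat\sigma)\geq\tfrac12\dim^\beta_N\,(\lambda-1-\log\lambda),\qquad\lambda=\hat\sigma^2/\tilde\sigma^2 .
\]
As $\dim^\beta_N\geq N^2/2$, it follows that $\lambda-1-\log\lambda\leq C\log^2(N+1)/N^3$. This confines $\lambda$ to a fixed compact subset of $(0,\infty)$, on which $\lambda-1-\log\lambda\geq c(\lambda^{-1/2}-1)^2$. The second inequality follows.

\end{document}
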